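\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newtheorem{Definition}{Definition}
\theoremstyle{definition}
\newtheorem{Example}{Example}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Tight Exponential Bounds for Describing the Feasible Temporal Shares in Heterogeneous NOMA Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a heterogeneous non-orthogonal multiple access (NOMA) system, only some groups of users can share a time-slot. Shahsavari, Shirani and Erkip proposed a variable elimination method which describes the feasible temporal shares of such a system by linear inequalities. This paper determines how long a description without auxiliary variables must be in the worst case. We consider $n$ users, each of which can be activated alone, and groups of at most $k$ users. For every fixed $k\geq 3$, the worst-case number of inequalities is shown to be $k^{n-o(n)}$. The lower bound holds even if every subgroup of a permitted group is permitted. Pairs are an exception: for $k=2$ the number is $\Theta(4^{n/3})$, and it is exactly $4^{n/3}+n+1$ when $3$ divides $n$. This closes the exponential gap between the bounds of Tran and Ziegler on the number of facets of an edge polytope. Finally, systems with $k=3$ are constructed on which the elimination method returns $2^{\Omega(n^2)}$ inequalities, of which at most $3^n+n+1$ are needed. The order of this exponent is tight for every fixed $k\geq3$.
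\end{abstract}

\section{Introduction}

A temporally fair scheduler gives each user a prescribed fraction of the time-slots. Before it accepts a vector of such demands, it has to know that they can be met. In orthogonal systems \cite{LCS} this is immediate, since the shares need only sum to one. In non-orthogonal multiple access (NOMA), several users can be active together, and the answer depends on which groups are permitted.

Shahsavari, Shirani and Erkip \cite{SSE} developed a framework for temporally fair NOMA scheduling, which was later extended to short-term fairness \cite{SSE2} and to full-duplex systems \cite{SSKE}. For heterogeneous systems, they compute the feasible region by eliminating the time shares of the groups. The elimination follows \cite{SEZA} and returns one inequality for each element of a Hilbert basis. It is proposed as a cheaper alternative to Fourier-Motzkin elimination, and it is the first step of their two-stage threshold optimization. Two questions arise. How short can the output of \emph{any} elimination method be? How far is the proposed method from that limit?

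The first question asks for the number of facets of a polytope whose vertices are $0/1$ vectors with at most $k$ ones, where $k$ is the largest group size. Without the bound on the number of ones, the problem has been studied extensively \cite{Ziegler}. Fleiner, Kaibel and Rote \cite{FKR} proved an upper bound of $O((n-2)!)$. Superexponential lower bounds were given in \cite{BP,GGM,Friedland}, and Castillo and Ferroni \cite{CF} recently reached $(n-O(\log n))!$. These constructions need groups of unbounded size, whereas NOMA receivers typically handle two or three users. For pairs, the closest work concerns edge polytopes of graphs, whose facets were characterized by Ohsugi and Hibi \cite{OH}. Tran and Ziegler \cite{TZ} showed that the largest number of facets in dimension $d$ lies between $4^{\lfloor d/3\rfloor}$ and $2^d+d$. To our knowledge, the exponential growth rate has not been determined for any fixed $k\geq 2$.

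In this work, we determine it for all of them. If $F(n,k)$ is the largest number of facets of a feasible region, then
\begin{align}
\lim_{n\to\infty}F(n,k)^{1/n}=
\begin{cases}
4^{1/3}, & k=2,\\
k, & k\geq 3.
\end{cases}
\label{eq:main}
\end{align}
The upper bound for $k\geq 3$ is a volume argument of the kind used in \cite{Ziegler,FKR}. The main result, in Section \ref{sec:three}, is a random construction which attains its exponential rate. Section \ref{sec:pairs} shows that pairs cannot attain it, and that the example of \cite{TZ} has the optimal order. Section \ref{sec:elim} answers the second question: the Hilbert basis can have $2^{\Omega(n^2)}$ elements already for $k=3$.

The proofs borrow three standard devices. Perturbing the right-hand sides of a linear system underlies the theory of regular subdivisions \cite{DRS}. Encoding rational numbers by short $0/1$ equations is common in universality results such as \cite{DO}. The bound for pairs uses branching with a weighted measure, as in \cite{FGK}. The new ingredients are the random graph of Lemma \ref{lem:graph} and the counting bound of Lemma \ref{lem:branch}.

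\section{Notation}
We write $[n]=\{1,\dots,n\}$ and identify users with their indices. Sans-serif letters denote families of sets. The indicator vector of $\V\subseteq[n]$ is $\one_{\V}$, and $x(\V)=\sum_{i\in\V}x_i$ for $x\in\mathbb{R}^n$. In a graph, $N(A)$ is the set of neighbors of a vertex set $A$, and $N[A]=A\cup N(A)$. An inequality is \emph{tight} at a point if it holds there with equality.

\section{System Model}
In each time-slot, the base station activates one group of users. Following \cite{SSE}, a permitted group is called a \emph{virtual user}. Our parameter $k\geq 2$ is denoted there by $N_{max}$.

\begin{Definition}[\bf Heterogeneous System]
An $(n,k)$-system is a family $\mathsf{V}$ of nonempty subsets of $[n]$, each of size at most $k$, which contains all singletons and at least one larger set. It is hereditary if it is closed under taking nonempty subsets.
\end{Definition}

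If virtual user $\V$ is active in a fraction $a_{\V}$ of the slots, then the vector $w$ of temporal shares satisfies
\begin{align}
\sum_{\V\in\mathsf{V}}a_{\V}\one_{\V}=w,\qquad
\sum_{\V\in\mathsf{V}}a_{\V}=1,\qquad a_{\V}\geq 0.
\label{eq:shares}
\end{align}
Every solution is achieved by time sharing \cite[Theorem 2]{SSE}, so feasibility does not depend on the channel statistics.

\begin{Definition}[\bf Feasible Region]
The feasible region of $\mathsf{V}$ is $\W=\mathrm{conv}\{\one_{\V}:\V\in\mathsf{V}\}$. The largest number of facets of $\W$ over all $(n,k)$-systems is denoted by $F(n,k)$.
\end{Definition}

The polytope $\W$ has dimension $n$. Hence every description of $\W$ by linear inequalities in $w$ contains one inequality for each facet, and these suffice.

\begin{Example}
\label{ex:triangle}
Let $n=3$ and permit all singletons and pairs, as in \cite[Example 4]{SSE}. Then $\W$ is given by $0\leq w_i\leq1$ and $1\leq w_1+w_2+w_3\leq2$, and it has eight facets. More generally, if all groups of at most $k$ users are permitted, then $\W$ has at most $2n+2$ facets. Long descriptions therefore come only from heterogeneity.
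\end{Example}

It is convenient to count facets through the polyhedron
\begin{align*}
\mathcal{P}=\{x\in\mathbb{R}^n: x(\V)\leq 1\text{ for all }\V\in\mathsf{V}\}.
\end{align*}

\begin{Lemma}
\label{lem:dual}
For every $(n,k)$-system, distinct vertices $x$ of $\mathcal{P}$ give distinct facets $x\cdot w\leq1$ of $\W$. All other facets are among $w_i\geq0$, $i\in[n]$, and $\sum_iw_i\geq1$. Moreover, $\mathcal{P}$ has at most $k^n$ vertices.
\end{Lemma}
All proofs, except that of Corollary \ref{cor:edge}, are deferred to the Appendix.

\section{Number of Facets of the Feasible Region}

\subsection{Groups of Three or More Users}
\label{sec:three}

\begin{Theorem}
\label{th:three}
Fix $k\geq3$ and $\epsilon\in(0,1)$. For all sufficiently large $n$, there is a hereditary $(n,k)$-system for which $\mathcal{P}$ has at least $(k-\epsilon)^n$ vertices. For these $n$,
\begin{align*}
(k-\epsilon)^n\leq F(n,k)\leq k^n+n+1.
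\end{align*}
\end{Theorem}

The construction has three parts.
\begin{itemize}
\item We find a random bipartite graph which can be cut into an ordered sequence of small trees in very many ways. Its edge probabilities are spread over a long range of scales.
\item We temporarily allow some coordinates of $x$ to be \emph{pinned} to rational values. The graph is used to append one new user to each virtual user. On average, this splits a vertex into roughly a binomial coefficient of new vertices. After $k-1$ rounds, the binomial coefficients multiply to $k^{n-o(n)}$.
\item The pinned values are enforced by a fixed subsystem of pairs and triples. Many copies of the construction share this subsystem, so its size is negligible.
\end{itemize}

\begin{Remark}
The lower bound also applies when there are only lower temporal demands. In a hereditary system, the nonnegative demand vectors which can be met or exceeded form $\mathrm{conv}(\W\cup\{0\})$. Each vertex of $\mathcal{P}$ gives a facet of this polytope as well.
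\end{Remark}

\begin{Remark}
Theorem \ref{th:three} limits descriptions in terms of $w$ alone. For fixed $k$, a single demand vector can be tested in polynomial time by keeping the $O(n^k)$ auxiliary variables in \eqref{eq:shares}.
\end{Remark}

\subsection{User Pairing}
\label{sec:pairs}
The first two parts of the construction remain valid for $k=2$. The third does not, because the vertices of $\mathcal{P}$ then have coordinates in $\{0,\frac12,1\}$. The next theorem shows that this obstruction changes the growth rate. The \emph{pairing graph} of an $(n,2)$-system has vertex set $[n]$ and the permitted pairs as edges.

\begin{Theorem}
\label{th:pairs}
For every $(n,2)$-system, $\mathcal{P}$ has at most $4^{n/3}$ vertices, with equality if and only if the pairing graph is a disjoint union of triangles. For all $n\geq2$,
\begin{align*}
\tfrac34\cdot4^{n/3}\leq F(n,2)\leq4^{n/3}+n+1,
\end{align*}
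and the upper bound is attained when $3$ divides $n$.
\end{Theorem}

Thus, disjoint copies of Example \ref{ex:triangle} are the worst case for pairing. Theorems \ref{th:three} and \ref{th:pairs} together give \eqref{eq:main}.

The \emph{edge polytope} of a graph is the convex hull of the indicator vectors of its edges. As in \cite{TZ}, let $f(d)$ be the largest number of facets of a $d$-dimensional edge polytope of a connected simple graph.

\begin{Corollary}
\label{cor:edge}
We have $f(d)\leq4^{(d+2)/3}+d+3$, and hence $f(d)=\Theta(4^{d/3})$.
\end{Corollary}
\begin{proof}
Such a graph has $n\leq d+2$ vertices \cite[Lemma 4]{TZ}. Taking it as the pairing graph, its edge polytope is the face $\sum_iw_i=2$ of $\W$. A face has at most as many facets as the polytope itself, so Theorem \ref{th:pairs} applies. The lower bound $f(d)>4^{\lfloor d/3\rfloor}$ is \cite[Lemma 21]{TZ}.
\end{proof}

\section{Output of the Variable Elimination Method}
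\label{sec:elim}
The method of \cite[Section IV-B]{SSE} first solves the equations in \eqref{eq:shares} for $n+1$ of the variables $a_{\V}$. It then looks for nonnegative integer multipliers $\xi_{\V}$ such that the remaining variables cancel in $\sum_{\V}\xi_{\V}a_{\V}\geq0$. They cancel exactly when $\xi$ is in the row space of the equations, that is, when
\begin{align}
\xi_{\V}=b-c(\V),\quad \V\in\mathsf{V},
\label{eq:xi}
\end{align}
for some $(c,b)\in\mathbb{R}^{n+1}$. This pair is unique, and the resulting inequality is $c\cdot w\leq b$.

\begin{Definition}[\bf Hilbert Basis]
Let $\mathcal{M}$ be the set of nonnegative integer vectors of the form \eqref{eq:xi}. The Hilbert basis $\mathcal{B}$ consists of the nonzero elements of $\mathcal{M}$ which are not sums of two nonzero elements of $\mathcal{M}$.
\end{Definition}

The method returns one inequality for each element of $\mathcal{B}$.

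\begin{Theorem}
\label{th:hilbert}
For every $n\geq12$, there is a hereditary $(n,3)$-system with at most $3n$ virtual users for which
\begin{align*}
|\mathcal{B}|>2^{6\lfloor n/12\rfloor^2}.
\end{align*}
Conversely, every $(n,k)$-system satisfies
\begin{align*}
|\mathcal{B}|\leq\big(1+(n+1)(k+1)^{n/2+1}\big)^{n+1}.
\end{align*}
\end{Theorem}

\begin{Remark}
By Lemma \ref{lem:dual}, at most $3^n+n+1$ of the inequalities returned in this example are needed. The excess comes from the use of integer multipliers. It is classical that the extreme rays of the real multiplier cone suffice for elimination (see, e.g., \cite{Khanna}). Here that cone is the cone of valid inequalities of $\W$, so its extreme rays are exactly the facets. Using them reduces the worst-case output from $2^{\Theta(n^2)}$ to $k^{n-o(n)}$ for fixed $k\geq3$, and Theorem \ref{th:three} shows that no method does better.
\end{Remark}

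\section{Conclusion and Future Work}
The worst-case number of inequalities describing the feasible temporal shares grows with base $4^{1/3}$ for pairs, and with base $k$ for every fixed group size $k\geq3$. For $k\geq3$, the Hilbert basis method can exceed this number superpolynomially.

The systems in Theorem \ref{th:three} come from a random construction, and the proof needs very large $n$. It would be interesting to find explicit ones and to determine the order of the $o(n)$ term. For pairs, the exact value of $F(n,2)$ when $3$ does not divide $n$ is not settled here.

\appendix
\subsection{Proof of Lemma \ref{lem:dual}}
At a vertex $x$ of $\mathcal{P}$, there are $n$ tight sets with linearly independent indicator vectors. Hence $x\cdot w\leq1$ defines a facet of $\W$, and the facet determines $x$.

Conversely, let $c\cdot w\leq b$ define a facet. If $b>0$, its hyperplane misses the origin. Then $n$ affinely independent vertices of the facet are linearly independent, and $c/b$ is a vertex of $\mathcal{P}$. If $b\leq0$, the singletons give $c_i\leq b$ for all $i$, and
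\begin{align*}
b-c\cdot w=\sum_i(b-c_i)w_i+|b|\Big(\sum_iw_i-1\Big).
\end{align*}
All terms on the right are nonnegative on $\W$, so each term with a nonzero coefficient vanishes on the facet. The facet is therefore one of the $n+1$ listed.

For each vertex $x$, choose linearly independent tight sets $\V_1,\dots,\V_n$. Let $\mathcal{C}_x\subseteq\mathbb{R}_{\geq0}^n$ be the cone of strictly positive combinations of their indicator vectors. For $w\in\mathcal{C}_x$, the unique maximizer of $x'\mapsto w\cdot x'$ on $\mathcal{P}$ is $x$. So the cones are disjoint. A change of variables gives
\begin{align*}
\int_{\mathcal{C}_x}e^{-\sum_iw_i}\,dw
=\frac{|\det(\one_{\V_1},\dots,\one_{\V_n})|}{|\V_1|\cdots|\V_n|}\geq k^{-n}.
\end{align*}
The integral over $\mathbb{R}_{\geq0}^n$ equals one, so there are at most $k^n$ vertices. \hfill$\square$

\subsection{Proof of Theorem \ref{th:three}}
The upper bound follows from Lemma \ref{lem:dual}. We prove the lower bound in the three parts described after the theorem.

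\smallskip\noindent\textbf{Part i) A graph with many layerings}

Let $p,q,K$ be positive integers. Consider a bipartite graph with sides $X$ and $Y\cup Z$, where $|X|=Kp$, $|Y|=Kq$ and $Z=\{z_1,\dots,z_K\}$. A \emph{layering} is a map $\phi:X\cup Y\cup Z\to[K]$ such that:
\begin{enumerate}
\item each level $\phi^{-1}(\ell)$ consists of $z_\ell$, $p$ vertices of $X$ and $q$ vertices of $Y$;
\item each level induces a tree;
\item $\phi(x)\geq\phi(y)$ for every edge $xy$ with $x\in X$.
\end{enumerate}

\begin{Lemma}
\label{lem:graph}
Fix $p,q\geq1$, let $\nu=p+q$, and let $K$ be sufficiently large in terms of $p$ and $q$. For every finite set $\mathcal{X}$, there is a random bipartite graph with sides $\mathcal{X}$ and $Y\cup Z$ with the following property. For each $X\subseteq\mathcal{X}$ of size $Kp$, the expected number of layerings of the subgraph induced on $X\cup Y\cup Z$ is at least
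\begin{align*}
L=\left[\binom{\nu}{p}(4\nu)^{-6}\right]^K.
\end{align*}
\end{Lemma}

\begin{proof}
Put $\theta=e^{-1/\nu}$ and
\begin{align*}
\bar A_\ell=\theta^{-\ell},\quad
\bar B_\ell=\nu(1-\theta)\theta^{\ell},\quad
\Lambda=\frac{K-1}{\nu}+2\ln\nu.
\end{align*}
Choose independent weights as follows. For $x\in\mathcal{X}$, the weight $\alpha_x$ has density $1/(\Lambda\alpha)$ on $[\bar A_1/\nu^2,\bar A_K]$. For $y\in Y$, the weight $\beta_y$ has density $1/(\Lambda\beta)$ on $[\bar B_K/\nu^2,\bar B_1]$. Both densities integrate to one. Set $\beta_{z_\ell}=\bar B_\ell/\nu^2$. Given the weights, include each edge $xy$, $y\in Y\cup Z$, independently with probability $\alpha_x\beta_y/(1+\alpha_x\beta_y)$.

Fix $X$ and a map $\phi$ satisfying condition 1. Let $A_\ell$ and $B_\ell$ be the sums of the weights $\alpha$ and $\beta$ in level $\ell$, where $B_\ell$ includes $\beta_{z_\ell}$. The map $\phi$ is a layering exactly when the edges $xy$ with $\phi(x)\leq\phi(y)$ form a union $T$ of one spanning tree on each level. Given the weights, a specified $T$ occurs with probability
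\begin{align*}
\frac{\prod_{xy\in T}\alpha_x\beta_y}{\prod_{\phi(x)\leq\phi(y)}(1+\alpha_x\beta_y)}
\geq e^{-\sum_{\ell\leq\ell'}A_\ell B_{\ell'}}\prod_{xy\in T}\alpha_x\beta_y.
\end{align*}
We use the weighted spanning tree formula for complete bipartite graphs \cite{EvW}. If the sides have $p$ and $q+1$ vertices, the sum of $\prod_{xy}\alpha_x\beta_y$ over all spanning trees is
\begin{align*}
\Big(\prod_x\alpha_x\Big)\Big(\prod_y\beta_y\Big)
\Big(\sum_x\alpha_x\Big)^{q}\Big(\sum_y\beta_y\Big)^{p-1}.
\end{align*}

Sum over $T$, and integrate only over the weights which satisfy, in each level $\ell$,
\begin{align*}
\alpha_x\geq\frac{\bar A_\ell}{\nu^2},\quad A_\ell\leq\bar A_\ell,\quad
\beta_y\geq\frac{\bar B_\ell}{\nu^2},\quad B_\ell\leq\bar B_\ell.
\end{align*}
This region lies in the support of the densities. On it,
\begin{align*}
\sum_{\ell\leq\ell'}A_\ell B_{\ell'}\leq\nu(1-\theta)\sum_{\ell\leq\ell'}\theta^{\ell'-\ell}\leq K\nu.
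\end{align*}
The products of weights in the tree formula cancel the factors $1/\alpha_x$ and $1/\beta_y$ in the densities. Thus the probability $P_\phi$ that $\phi$ is a layering satisfies
\begin{align}
P_\phi\geq(e\Lambda)^{-K\nu}\prod_{\ell=1}^K
\frac{\bar B_\ell}{\nu^2}\int A_\ell^{q}\,d\alpha\int B_\ell^{p-1}\,d\beta,
\label{eq:prob}
\end{align}
where the integrals are over the $p$, respectively $q$, random weights of level $\ell$ in the region above.

Let $\kappa=1-1/\nu$. Substitute $\alpha_x=\bar A_\ell(\nu^{-2}+\kappa u_x)$, with $u$ in the simplex $\Delta_p=\{u\in\mathbb{R}^p_{\geq0}:\sum u_x\leq1\}$. These points belong to the region because $p\leq\nu$, and they satisfy $A_\ell\geq\kappa\bar A_\ell\sum u_x$. The same substitution works for $\beta$ because $q+1\leq\nu$. Since $\int_{\Delta_p}(\sum u_x)^j\,du=1/((p-1)!\,(p+j))$, we obtain
\begin{align*}
\int A_\ell^q\,d\alpha\geq\frac{(\kappa\bar A_\ell)^{\nu}}{\nu\,p!},\qquad
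\int B_\ell^{p-1}\,d\beta\geq\frac{(\kappa\bar B_\ell)^{\nu-1}}{\nu\,q!}.
\end{align*}
We have $\kappa^{\nu}\geq1/4$. Also, $\bar A_\ell\bar B_\ell=\nu(1-\theta)\geq1-1/(2\nu)$, so $(\bar A_\ell\bar B_\ell)^\nu\geq1/2$. Therefore \eqref{eq:prob} gives
\begin{align*}
P_\phi\geq\left[\frac{(e\Lambda)^{-\nu}}{32\nu^4\,p!\,q!}\right]^K.
\end{align*}

By the inequalities $(j/e)^j\leq j!\leq3\sqrt j\,(j/e)^j$, the number of maps satisfying condition 1 is
\begin{align*}
\frac{(Kp)!\,(Kq)!}{(p!\,q!)^K}\geq\left[\frac{K^\nu}{9\nu}\right]^K.
\end{align*}
As $K\to\infty$, the quantity $(K/(e\Lambda))^\nu$ tends to $(\nu/e)^\nu$, which is strictly larger than $\nu!/(3\nu)$. So for large $K$ the expected number of layerings is at least $[\nu!/(864\nu^6p!\,q!)]^K\geq L$.
\end{proof}

\noindent\textbf{Part ii) Appending one user to each virtual user}

A \emph{pinned system of rank $j$} consists of finite disjoint sets $I$ and $J$ of \emph{free} and \emph{pinned} users, rational values $\pi\in(0,1)^J$, and a family $\mathsf{S}$ of subsets of $I\cup J$ of size at most $j$. A \emph{corner} is a strictly positive vector $x\in\mathbb{R}^{I\cup J}$ such that:
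\begin{itemize}
\item $x=\pi$ on $J$, and $x(\V)\leq1$ for all $\V\in\mathsf{S}$;
\item the family $\mathsf{T}(x)$ of tight sets has exactly $|I|$ members, and their indicator vectors restricted to $I$ are linearly independent.
\end{itemize}
A corner is determined by $\mathsf{T}(x)$, so there are finitely many.

\begin{Lemma}
\label{lem:append}
Let $p,q,K,L$ be as in Lemma \ref{lem:graph}. Suppose that a pinned system of rank $j$ has $Kp$ free users and $N$ corners. Then some pinned system of rank $j+1$ has $K(p+q)$ free users and at least $NL$ corners.
\end{Lemma}

\begin{proof}
Apply Lemma \ref{lem:graph} with $\mathcal{X}=\mathsf{S}$. Consider the pairs $(x,\phi)$ in which $x$ is a corner and $\phi$ is a layering of the subgraph induced on $\mathsf{T}(x)\cup Y\cup Z$. By linearity of expectation, some realization of the graph has at least $NL$ such pairs. Fix it.

Add $Y$ as new free users and $Z$ as new pinned users. Give $z_\ell$ the value $\eta\ell$, where $\eta\in(0,1/K)$ is a small rational number. The new family consists of the sets $\V\cup\{y\}$, one for each edge $\V y$ of the graph.

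Given a pair $(x,\phi)$, define $x'$ by $x'=\pi$ on $J$ and
\begin{align*}
x'_y&=\eta\phi(y), && y\in Y\cup Z,\\
x'(\V)&=1-\eta\phi(\V), && \V\in\mathsf{T}(x).
\end{align*}
These equations have a unique solution, whose restriction to $I\cup J$ tends to $x$ as $\eta\to0$. There are finitely many pairs, so we can choose $\eta$ such that the following hold for all of them. The vector $x'$ is strictly positive. Every new set $\V\cup\{y\}$ with $\V\notin\mathsf{T}(x)$ has $x'(\V\cup\{y\})<1$. Pairs with different $x$ give different $x'$.

For an edge $\V y$ with $\V\in\mathsf{T}(x)$,
\begin{align*}
x'(\V\cup\{y\})=1-\eta\big(\phi(\V)-\phi(y)\big)\leq1.
\end{align*}
Equality holds exactly on the edges of the $K$ trees, which number $K(p+q)$. To check independence, let $\zeta$ vanish on $J\cup Z$ and satisfy $\zeta(\V)+\zeta_y=0$ on every tree edge. Each tree contains a vertex of $Z$. Hence $\zeta_y=0$ for all $y\in Y$ and $\zeta(\V)=0$ for all $\V\in\mathsf{T}(x)$. It follows that $\zeta=0$, so $x'$ is a corner.

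Finally, for a given $x$, the vector $x'$ determines $\phi$ through the displayed equations. Distinct pairs therefore give distinct corners.
\end{proof}

\noindent\textbf{Part iii) Removing the pins}

\begin{Lemma}
\label{lem:unpin}
Let $k\geq3$, and suppose that a pinned system of rank $k$ has $n_0\geq1$ free users and $N\geq1$ corners. There is a constant $C$ such that, for every $n\geq C$, some hereditary $(n,k)$-system has at least $N^{\lfloor(n-C)/n_0\rfloor}$ vertices in $\mathcal{P}$.
\end{Lemma}

\begin{proof}
Let $D\geq2$ be a common denominator of the pinned values. Introduce users $o$ and $g_i,h_i$ for $i\in[D-1]$, and the sets
\begin{align*}
\{g_i,h_i\},\ i\in[D-1],\qquad\{o,g_{i-1},h_i\},\ i\in[D],
\end{align*}
where $g_0$ and $h_D$ are omitted. For each $u\in J$ with $\pi_u=i/D$, add the set $\{u,h_i\}$. If all these sets are tight, then $x_{h_i}=1-x_{g_i}$, $x_{g_i}=ix_o$ and $Dx_o=1$. Thus their equations have a unique solution. It is strictly positive and equals $\pi$ on $J$.

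Put $C=2D-1+|J|$. Take $\lfloor(n-C)/n_0\rfloor$ copies of the pinned system, with disjoint sets of free users and a common set $J$. Bring the number of users up to $n$ by adding users which occur only as singletons. Let $\mathsf{V}$ consist of all nonempty subsets of the sets listed.

Choose a corner in each copy, use the solution above on the $C$ shared users, and put $x_i=1$ on the added users. The resulting vector is nonnegative and satisfies the constraints of the listed sets, so it satisfies those of their subsets. It is the unique solution of its tight constraints. In particular, every user lies in a listed set, so $\mathsf{V}$ contains all singletons. Each choice of corners thus gives a different vertex of $\mathcal{P}$.
\end{proof}

To finish, fix an integer $s\geq1$. Choose $K$ large enough for Lemma \ref{lem:graph} to hold for each of $(p,q)=(js,s)$, $j\in[k-1]$. Start from the rank one system with $Ks$ free users, no pinned users and all singletons. Its only corner is the all-ones vector. Applying Lemma \ref{lem:append} for $j=1,\dots,k-1$ gives a pinned system of rank $k$ with $n_0=Kks$ free users and $N$ corners, where
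\begin{align*}
N\geq\left[\frac{(ks)!}{(s!)^k}(4ks)^{-6k}\right]^K
\geq\left[k^{ks}(4ks)^{-7k}\right]^K.
\end{align*}
The last step holds because $(ks)!/(s!)^k$ is the largest of at most $(ks+1)^k$ multinomial coefficients which sum to $k^{ks}$. Thus $N^{1/n_0}\geq k(4ks)^{-7/s}$. Choose $s$ so that this exceeds $k-\epsilon$, and apply Lemma \ref{lem:unpin} with $n$ large. \hfill$\square$

\subsection{Proof of Theorem \ref{th:pairs}}
Let $G$ be the pairing graph. We first recall the standard description of the vertices (cf.\ \cite{NT,OH}). At a vertex $x$ of $\mathcal{P}$, each component of the graph of tight edges contains a user with $x_i=1$ or an odd cycle. Otherwise, $x$ could be perturbed with alternating signs on that component. In the first case the values on the component alternate between $1$ and $0$, and in the second they all equal $\frac12$. Hence $A=\{i:x_i=1\}$ is independent, $x=0$ on $N(A)$, and $x=\frac12$ on $G-N[A]$. Every component of $G-N[A]$ contains an odd cycle. Conversely, each independent set $A$ with this last property gives a vertex.

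We count these sets by proving a more general statement. Let every vertex of a graph $G$ be either \emph{open}, with weight $2$, or \emph{barred}, with weight $1$. Let $\mu(G)$ be the total weight. An independent set $A$ of open vertices is \emph{good} if every component of $G-N[A]$ contains an odd cycle or a barred vertex.

\begin{Lemma}
\label{lem:branch}
The graph $G$ has at most $2^{\mu(G)/3}$ good sets.
\end{Lemma}

\begin{proof}
Let $\delta(G)$ be the number of good sets divided by $2^{\mu(G)/3}$. Suppose that $\delta(G)>1$, with $\mu(G)$ as small as possible. Given a good set $A$, call a vertex \emph{dominated} if it is in $N(A)$ and \emph{undominated} if it is outside $N[A]$. Each of the following operations leaves a good set:
\begin{itemize}
\item if $v\in A$, delete $N[v]$ and remove $v$ from $A$;
\item if $v\notin A$, bar $v$;
\item if $v$ is dominated, delete $v$;
\item if $v$ is undominated, bar its neighbors and delete $v$.
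\end{itemize}
For the last operation, note that any new component of $G-N[A]$ contains a neighbor of $v$. In particular, a barred vertex without open neighbors can always be deleted, so $G$ has no such vertex.

Put $\rho=2^{-1/3}$ and $\langle t_1,\dots,t_r\rangle=\sum_i\rho^{t_i}$. Suppose that the good sets are split into $r$ cases, and that in case $i$ a fixed sequence of operations lowers $\mu$ by at least $t_i\geq1$. We call $t_i$ the \emph{drop}. The operations are injective within a case, so minimality gives $\delta(G)\leq\langle t_1,\dots,t_r\rangle$. We use the values
\begin{gather*}
\langle3,3\rangle=\langle3,6,6\rangle=1,\quad
\langle1,7\rangle<0.993,\\
\langle2,5\rangle<0.945,\quad
\langle4,5,7\rangle<\langle4,5,6\rangle<0.962,\\
\langle5,6,6,8\rangle<0.973,\quad
\langle5,5,6,10\rangle<0.980,\\
\langle5,5,7,8\rangle<0.986.
\end{gather*}

\emph{Step 1: The open vertices induce disjoint paths.}
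If the neighbors of an open vertex $v$ have total weight at least $5$, the cases $v\notin A$ and $v\in A$ give $\langle1,7\rangle$. So this weight is at most $4$. An open vertex therefore has at most two open neighbors, and if it has two, it has no barred neighbor.

A cycle of $\ell$ open vertices is then a component of $G$. Its nonempty good sets are maximal independent sets, of which an $\ell$-vertex graph has at most $3^{\ell/3}$ \cite{MM}. We have $3^{\ell/3}+1\leq4^{\ell/3}$ for $\ell\geq3$, and $\delta$ is multiplicative over components. So minimality excludes cycles.

From now on, \emph{path} means a component of the graph induced by the open vertices. Once $A\cap Q$ is known for a path $Q$, the status of each vertex of $Q$ is known, and $Q$ can be deleted.

\emph{Step 2: No path $Q$ with at most four vertices contains all open neighbors of a barred vertex $h$.}
Otherwise, split according to $A\cap Q$ and delete $Q$ and $h$. For $|Q|=1,2,3,4$, this bounds $\delta(G)$ by $2\rho^3$, $3\rho^5$, $5\rho^7$ and $8\rho^9$, respectively. None of these exceeds one.

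\emph{Step 3: Every path has at most two vertices.}
Suppose that a path begins with $v,u,z$, and let $j\leq2$ be the number of barred neighbors of $v$. The case $v\in A$ has drop $4+j$, and the case $u\in A$ has drop $6$. In the remaining case, $v$ is undominated and the drop is $3$. If $j=2$, this gives $\langle3,6,6\rangle$.

For $j\leq1$, the remaining case can be split further. If $z\notin A$, we delete $v$ and $u$ and bar $z$. The drop is $5$, and it is $6$ if $z$ ends the path, since $z$ is then deleted too. If $z\in A$, then $v$ must have an undominated barred neighbor, as it would otherwise be isolated in $G-N[A]$. For $j=0$ this is impossible, and we obtain $\langle4,5,6\rangle$.

Let $j=1$, and let $h$ be the barred neighbor of $v$. If $h$ has no other open neighbor, it is deleted in all three original cases, giving $\langle4,5,7\rangle$. Otherwise, $h$ has an open neighbor $y\notin N[z]\cup\{v\}$. For a path with at most four vertices, this follows from Step 2. For a longer path, it holds because the vertices of $N[z]$ have no barred neighbors. In the case $z\in A$, $v\notin A$, we delete $N[z]$, $v$ and $h$, and bar $y$. The drop is at least $8$ if $z$ ends the path, and at least $10$ if it does not. We obtain $\langle5,6,6,8\rangle$ or $\langle5,5,6,10\rangle$.

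Call the paths \emph{singles} and \emph{doubles} according to their size. If $A$ misses a path, then some barred neighbor of that path is undominated.

\emph{Step 4: Every path has exactly two barred neighbors, each joined to it by one edge.}
A single with no, one, or at least three barred neighbors gives $\langle2\rangle$, $\langle3,3\rangle$, or $\langle2,5\rangle$, respectively. For a double, split according to its intersection with $A$. With no barred neighbor, we obtain $\langle4,4\rangle$. With exactly one, say $h$, we obtain $\langle4,5,6\rangle$: when $A$ misses the double, we also delete $h$ and bar the further neighbor supplied by Step 2. If the double has at least three edges to barred vertices, then one end has two and the other at least one. This gives $\langle4,5,6\rangle$ again.

For a path $Q$ and a barred neighbor $h$, define $r(Q,h)$ by counting the other paths adjacent to $h$, each double once and each single twice. By Step 2, $r(Q,h)\geq1$. If $h$ is undominated, then deleting it gives a drop of at least $1+r(Q,h)$ outside $Q$, since a single which becomes barred can be deleted.

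\emph{Step 5: Always $r(Q,h)\geq2$.}
Otherwise, the paths adjacent to $h$ are $Q$ and one double $Q'$. Let $h_1$ and $h_2$ be their other barred neighbors. Split according to $A\cap(Q\cup Q')$. Delete $Q$, $Q'$, $h$, and those of $h_1,h_2$ which have a neighbor in this intersection. Exactly one choice of $A\cap Q$ dominates $h_1$, and likewise for $Q'$ and $h_2$.

If $h_1\neq h_2$, then $\delta(G)$ is at most
\begin{align*}
\rho^7(1+\rho)(2+\rho)<0.995\quad\text{or}\quad\rho^9(2+\rho)^2<0.976,
\end{align*}
according as $Q$ is a single or a double. If $h_1=h_2$ and $Q$ is a double, the bound is $\rho^9(4+5\rho)<0.997$. If $h_1=h_2$ and $Q$ is a single, then $A$ cannot contain $Q$ and miss $Q'$, since both barred neighbors of $Q'$ would be dominated. The five remaining choices give $5\rho^7<1$.

\emph{Step 6: Contradiction.}
Let $Q$ be a path with barred neighbors $h_1,h_2$. If $A$ misses $Q$, then either $h_1$ is undominated, or $h_1$ is dominated and $h_2$ is undominated. By Step 5, the drops are at least $2|Q|+3$ and $2|Q|+4$. Including the cases in which $A$ meets $Q$, a single gives $\langle4,5,6\rangle$. A double with a barred neighbor at each end gives $\langle5,5,7,8\rangle$.

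Therefore, every path is a double with both barred neighbors at the same end. Let $u$ be that end of $Q$. The four cases have drops $4,6,7,8$, where the drop $6$ belongs to $u\in A$ and leaves the graph $G'=G-N[u]$. Another double is adjacent to $h_1$, and it has at most one barred neighbor in $G'$. Applying the splits of Steps 2 and 4 to this double gives
\begin{align*}
\delta(G')\leq\max\{\langle4,4\rangle,\,3\rho^5,\,\langle4,5,6\rangle\}<0.962.
\end{align*}
Consequently,
\begin{align*}
\delta(G)\leq\rho^4+0.962\rho^6+\rho^7+\rho^8<0.994,
\end{align*}
a contradiction. Hence $G$ has no path, so it is empty and $\delta(G)=1$, which is again a contradiction.
\end{proof}

Taking all $n$ vertices to be open shows that $\mathcal{P}$ has at most $4^{n/3}$ vertices. If $G$ has a vertex of degree at least three, the split in Step 1 makes the inequality strict. Otherwise, its components are paths and cycles. A path on $\ell$ vertices has at most $3^{\ell/3}$ good sets, and a cycle has at most $3^{\ell/3}+1$. So equality requires every component to be a triangle. A triangle has four good sets, so equality then holds.

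The bound $F(n,2)\leq4^{n/3}+n+1$ now follows from Lemma \ref{lem:dual}. For disjoint triangles, the $n+1$ additional inequalities are all facets. Indeed, $\sum_iw_i\geq1$ is tight at the $n$ singletons, and $w_i\geq0$ is tight at $n-1$ singletons and at a pair avoiding $i$.

If $3$ does not divide $n$, use triangles together with one complete graph on four or two vertices. These have five and two good sets, respectively, and both $5/4^{4/3}$ and $2/4^{2/3}$ exceed $3/4$. \hfill$\square$

\subsection{Proof of Theorem \ref{th:hilbert}}
\noindent\textbf{Part i) Lower bound}

Let $t=\lfloor n/12\rfloor$. Take users $y_i,y'_i,z_i$ for $i\in[2t]$ and $u_j,v_j$ for $j\in[3t]$. Call the following sets \emph{generators}:
\begin{align*}
\{y_i,z_i\},\quad\{y'_i,z_i\},\quad\{y_i,y'_i,z_{i-1}\},\quad\{u_j,v_j\},
\end{align*}
where $z_0$ is omitted. The singletons of the remaining $n-12t$ users are also generators. Let $\mathsf{V}$ consist of the nonempty subsets of the generators. It has at most $n+15t\leq3n$ members.

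If $\xi$ in \eqref{eq:xi} is integral, then so is $b=\xi_{\{u_1\}}+\xi_{\{v_1\}}-\xi_{\{u_1,v_1\}}$, and the singletons show that $c$ is integral. Hence $\mathcal{M}$ can be identified with the integer pairs $(c,b)$ satisfying $c(\V)\leq b$ for all $\V\in\mathsf{V}$.

Let $\mathcal{M}_0$ consist of the elements which are tight on all generators. For these, induction on $i$ gives
\begin{align}
c_{y_i}=c_{y'_i}=b-c_{z_i}=2^{-i}b.
\label{eq:halve}
\end{align}
The singleton $\{y_1\}$ gives $b\geq0$, and integrality shows that $2^{2t}$ divides $b$. The equation $c_{u_j}+c_{v_j}=b$ and the singletons give $0\leq c_{u_j}\leq b$. In particular, the only element of $\mathcal{M}_0$ with $b=0$ is zero.

Now put $b=2^{2t}$, and choose each $c_{u_j}$ freely in $\{0,\dots,b\}$. The generators determine the other coordinates of $c$, which are nonnegative integers by \eqref{eq:halve}. Nonnegativity ensures the constraints for subsets of generators, so $(c,b)\in\mathcal{M}_0$.

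If this element is a sum of two elements of $\mathcal{M}$, then both are tight on all generators. Their values of $b$ are nonnegative multiples of $2^{2t}$ with sum $2^{2t}$, so one of the two elements is zero. Thus all $(2^{2t}+1)^{3t}>2^{6t^2}$ choices belong to $\mathcal{B}$.

\smallskip\noindent\textbf{Part ii) Upper bound}

The real cone $\{(c,b):c(\V)\leq b\text{ for all }\V\in\mathsf{V}\}$ is pointed. Each extreme ray lies in the null space of $n$ linearly independent rows $(\one_{\V},-1)$. By Cramer's rule and Hadamard's inequality, it has an integer generator with entries at most $(k+1)^{n/2}$ in absolute value. The corresponding vector in $\mathcal{M}$ has entries at most $(k+1)^{n/2+1}$.

By Carath\'eodory's theorem, each $\xi\in\mathcal{B}$ is a nonnegative combination of at most $n+1$ of these vectors. No coefficient exceeds one, since otherwise subtracting that vector would leave a nonzero element of $\mathcal{M}$. Hence the entries of $\xi$ are at most $(n+1)(k+1)^{n/2+1}$. Finally, $\mathcal{M}$ lies in a subspace of dimension $n+1$, so its elements are determined by a fixed set of $n+1$ coordinates. Counting the possible values of these coordinates gives the bound. \hfill$\square$

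\begin{thebibliography}{99}
\bibitem{LCS} X. Liu, E. K. P. Chong, and N. B. Shroff, ``Opportunistic transmission scheduling with resource-sharing constraints in wireless networks,'' \emph{IEEE J. Sel. Areas Commun.}, vol. 19, no. 10, pp. 2053--2064, 2001.
\bibitem{SSE} S. Shahsavari, F. Shirani, and E. Erkip, ``A general framework for temporal fair user scheduling in NOMA systems,'' arXiv:1809.06431, 2018.
\bibitem{SSE2} S. Shahsavari, F. Shirani, and E. Erkip, ``On the fundamental limits of multi-user scheduling under short-term fairness constraints,'' arXiv:1901.07719, 2019.
\bibitem{SSKE} S. Shahsavari, F. Shirani, M. A. Khojastepour, and E. Erkip, ``Opportunistic temporal fair mode selection and user scheduling for full-duplex systems,'' arXiv:1905.08992, 2019.
\bibitem{SEZA} F. Shirani Chaharsooghi, M. J. Emadi, M. Zamanighomi, and M. R. Aref, ``A new method for variable elimination in systems of inequations,'' arXiv:1102.2602, 2011.
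\bibitem{Ziegler} G. M. Ziegler, ``Lectures on 0/1-polytopes,'' in \emph{Polytopes: Combinatorics and Computation}, DMV Seminar, vol. 29, 2000, pp. 1--41.
\bibitem{FKR} T. Fleiner, V. Kaibel, and G. Rote, ``Upper bounds on the maximal number of facets of 0/1-polytopes,'' \emph{European J. Combin.}, vol. 21, 2000.
\bibitem{BP} I. B\'ar\'any and A. P\'or, ``On 0-1 polytopes with many facets,'' \emph{Adv. Math.}, vol. 161, pp. 209--228, 2001.
\bibitem{GGM} D. Gatzouras, A. Giannopoulos, and N. Markoulakis, ``Lower bound for the maximal number of facets of a 0/1 polytope,'' \emph{Discrete Comput. Geom.}, vol. 34, 2005.
\bibitem{Friedland} O. Friedland, ``A log-free lower bound for the number of facets of 0/1-polytopes,'' arXiv:2608.17127, 2026.
\bibitem{CF} F. Castillo and L. Ferroni, ``Almost factorial many facets for 0/1-polytopes,'' arXiv:2608.27247, 2026.
\bibitem{OH} H. Ohsugi and T. Hibi, ``Normal polytopes arising from finite graphs,'' \emph{J. Algebra}, vol. 207, 1998.
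\bibitem{TZ} T. Tran and G. M. Ziegler, ``Extremal edge polytopes,'' arXiv:1307.6708, 2013.
\bibitem{DRS} J. A. De Loera, J. Rambau, and F. Santos, \emph{Triangulations: Structures for Algorithms and Applications}. Springer, 2010.
\bibitem{DO} J. A. De Loera and S. Onn, ``All linear and integer programs are slim 3-way transportation programs,'' \emph{SIAM J. Optim.}, vol. 17, 2006.
\bibitem{FGK} F. V. Fomin, F. Grandoni, and D. Kratsch, ``A measure \& conquer approach for the analysis of exact algorithms,'' \emph{J. ACM}, vol. 56, no. 5, 2009.
\bibitem{Khanna} S. Khanna, ``Accelerating Fourier--Motzkin elimination: redundancy removal and the choice of variable elimination order,'' arXiv:2609.07960, 2026.
\bibitem{EvW} R. Ehrenborg and S. van Willigenburg, ``Enumerative properties of Ferrers graphs,'' \emph{Discrete Comput. Geom.}, vol. 32, 2004.
\bibitem{NT} G. L. Nemhauser and L. E. Trotter, ``Properties of vertex packing and independence system polyhedra,'' \emph{Math. Program.}, vol. 6, 1974.
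\bibitem{MM} J. W. Moon and L. Moser, ``On cliques in graphs,'' \emph{Israel J. Math.}, vol. 3, pp. 23--28, 1965.
\end{thebibliography}
\end{document}
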